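# Scaling Law of the Inverse-Control Loss in Neural Koopman Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** The inverse-control loss asks a neural Koopman model to reconstruct the applied input from its latent transition. We determine how small this loss can be when the encoder and the latent dimension are unrestricted. Its infimum is a floor that depends only on the plant and the data. Every predictor, however inaccurate, can approach this floor with two extra features per input and no change in its predictions. Our main result is a scaling law in the sampling period $\Delta$. Every real-analytic plant has an index $r\in\{0,1,2,\dots,\infty\}$ such that, near almost every state, the floor has exact order $\Delta^{4r}$, and vanishes if $r=\infty$. The lower bound requires no smoothness of the encoder. For several robotic systems we compute the index and prove the law globally. The floor has order $1$ for a unicycle, $\Delta^4$ for a frictionless double pendulum, $\Delta^8$ for a damped pendulum, and $\Delta^{12}$ for a damped quadratic spring. For the damped pendulum we also obtain the exact constant.

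## I. Introduction

Model-based control of a nonlinear robot becomes much cheaper when the model is linear. Koopman predictors obtain such a model by lifting the state to a latent space, where model predictive control (MPC) is a convex problem [1]. In neural Koopman models the lifting is learned, so its properties depend on the training objective.

Abuduweili, Pang, Li, and Liu [2] added to this objective an **inverse-control loss**, which reconstructs the input through the pseudoinverse of the latent input matrix. It accounts for most of the locomotion gains in their experiments, although models trained with it can still destabilize the plant [3]. Input reconstruction is also used to train latent world models [4], and the existing theory addresses mainly exact reconstruction. For linear plants, exact reconstruction forces the encoder to retain reachable directions [5]. Bilinear embeddings permit it when the input directions are independent [6]. Fully actuated systems with action-additive coordinates are characterized in [7], and systems with exact linear Koopman embeddings in [8]. An older literature shows that exact linearizability over a range of sampling periods is very restrictive [9], [10], and builds approximate linearizations order by order using digital feedback [11].

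These results do not say how small the inverse-control loss can be when exact reconstruction fails. A formal expansion does not settle the question either, because a learned encoder may be rough, large, and unrelated from one sampling period to the next. To our knowledge, no matching upper and lower bounds have been given. We contribute the following.

- **A decomposition of the training objective.** With spare latent capacity, the optimized inverse-control loss is the same for every predictor (Proposition 1).
- **A scaling law for every analytic plant.** The floor has order $\Delta^{4r}$ for an integer $r$, or is zero, near almost every state (Theorem 1). The main step shows that arbitrary measurable encoders cannot outperform Laurent expansions in $\Delta$.
- **Exact indices for mechanical systems.** We classify all frictionless fully actuated mechanisms and all scalar oscillators with linear damping (Theorems 2 and 3). We also show that arbitrarily large finite indices occur (Proposition 5).

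*Table I. Floor of the inverse-control loss.*

| Plant | Index $r$ | Floor |
|---|---|---|
| Unicycle; rate-controlled attitude | 0 | $\asymp 1$ |
| Frictionless, fully actuated, nonconstant inertia | 1 | $\asymp\Delta^4$ |
| Pendulum, with or without damping | 2 | $\asymp\Delta^8$ |
| Damped oscillator with quadratic restoring force | 3 | $\asymp\Delta^{12}$ |
| Frictionless cart–pole | $\infty$ | $0$ |

Several ingredients are classical. Generalized momentum is used to estimate applied torques in [12], and our parity argument is the one that gives symmetric integrators even order [13]. We also use the Riquier–Janet existence theorem [14], [15] and an Artin–Rees argument.

## II. Preliminary: Koopman Models and Their Losses

Consider a plant $\dot x=F(x,u)$ with $x\in\mathcal X\subseteq\mathbb R^{n_x}$ and $u\in\mathcal U\subseteq\mathbb R^{n_u}$. Holding the input constant for time $\Delta$ gives the transition $x^+=f_\Delta(x,u)$.

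A model of latent dimension $n$ consists of an embedding $\Phi(x)=[x;\Psi(x)]\in\mathbb R^n$ and matrices $A,B$. Its predictions are the first $n_x$ coordinates of
$$z_0=\Phi(x_0),\qquad z_{t+1}=Az_t+Bu_t.$$
The MPC of [2] uses the model only through these predictions. The training objective is
$$\mathcal L_{\rm total}=\mathcal L_{\rm pred}+w_{\rm cov}\mathcal L_{\rm cov}+w_{\rm ctrl}\mathcal L_{\rm ctrl}.$$
Here $\mathcal L_{\rm pred}$ is a multi-step prediction error, $\mathcal L_{\rm cov}$ is the mean squared off-diagonal entry of the covariance of $\Psi$, and
$$\mathcal L_{\rm ctrl}=\mathbb E_\nu\|\hat u-u\|^2,\qquad \hat u=B^\dagger\big(\Phi(x^+)-A\Phi(x)\big). \tag{1}$$
The law $\nu$ of $(x,u)$ is the discounted mixture over the steps of a training segment. All losses, including the covariance, are taken at the population level. Encoders, and the functions $h,g$ below, may be any locally bounded Borel maps.

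## III. Loss Floor and Scaling Analysis

We first reduce (1) to an approximation problem that does not involve the model. We then define an index by formal expansions and prove that it governs the true infimum.

### A. Setting and Loss Decomposition

**Assumption 1 (Analytic Plant).** The sets $\mathcal X$ and $\mathcal U$ are open and connected, and $F$ is real analytic.

**Assumption 2 (Exploratory Data).** The law $\nu$ may depend on $\Delta$. It is supported in a fixed compact set $\mathcal C\subset\mathcal X\times\mathcal U$, and it dominates a fixed positive multiple of Lebesgue measure on a fixed ball.

Both assumptions hold throughout, and $\Delta>0$ is small. Some exploration is necessary for a lower bound, since an input given by a deterministic state feedback can be read from $x$ alone.

For $h,g:\mathcal X\to\mathbb R^{n_u}$, define the residual and the **floor** by
$$E(x,u)=h(f_\Delta(x,u))-g(x)-u,\qquad \mathcal F(\Delta)=\inf_{h,g}\mathbb E_\nu\|E\|^2. \tag{2}$$
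Write $\mathcal L^\star(n)$ for the infimum of a loss over models of dimension $n$.

**Proposition 1 (Loss Decomposition).** *Every model has $\mathcal L_{\rm ctrl}\ge\mathcal F(\Delta)$. Given any model and any pair $(h,g)$, there is a model with $2n_u$ more features that makes the same predictions for all initial states and inputs, has $\mathcal L_{\rm cov}=0$, and satisfies $\hat u=h(x^+)-g(x)$. Consequently, for $n\ge n_x+2n_u$,*
$$\mathcal L^\star_{\rm pred}(n)\ \le\ \mathcal L^\star_{\rm total}(n)-w_{\rm ctrl}\mathcal F(\Delta)\ \le\ \mathcal L^\star_{\rm pred}(n-2n_u).$$

*Proof.* For the first claim, take $h=B^\dagger\Phi$ and $g=B^\dagger A\Phi$. For the second, let $S=B^\top B+I$ and
$$\Phi'=\begin{bmatrix}\Phi\\ Sh-B^\top\Phi\\ Sg-B^\top A\Phi\end{bmatrix},\qquad A'=\begin{bmatrix}A&0&0\\0&0&I\\0&0&0\end{bmatrix},\qquad B'=\begin{bmatrix}B\\ I\\0\end{bmatrix}.$$
The first block evolves as before. Moreover $B'^\top B'=S$, $B'^\top\Phi'=Sh$, and $B'^\top A'\Phi'=Sg$, which gives the stated $\hat u$. An orthogonal change of the learned coordinates now diagonalizes their covariance, and it preserves both the predictions and $\hat u$. Taking infima gives the inequalities. ∎

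*What Proposition 1 says about regularization.* A small inverse-control loss does not by itself certify the controller. A predictor whose input response has the wrong sign can approach the floor as closely as a correct one. Gains from this loss must therefore come from limited capacity, finite data, or the optimization path. The floor itself measures a property of the plant, which we now identify.

### B. Recovery Index: How Accurate Can an Expansion Be?

Let $X=F(x,u)\cdot\partial_x$. The Taylor series in $\Delta$ of $\phi(f_\Delta(x,u),u)$ is $\exp(\Delta X)\phi$. Define
$$\mathcal T=\frac2\Delta\tanh\frac{\Delta X}{2}=X-\frac{\Delta^2}{12}X^3+\frac{\Delta^4}{120}X^5-\cdots$$
and the vector fields
$$Y_j=\big[(\partial_xf_\Delta)^{-1}\partial_{u_j}f_\Delta\big]\cdot\partial_x,\qquad D_j=\partial_{u_j}-Y_j,\qquad j=1,\dots,n_u.$$
Their coefficients are analytic in $(x,u,\Delta)$, including at $\Delta=0$. The diffeomorphism $(x,u)\mapsto(f_\Delta(x,u),u)$ carries $D_j$ to $\partial_{u_j}$. Hence $D_j(h\circ f_\Delta)=0$, and
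$$D_jE=Y_jg-\mathbf e_j, \tag{3}$$
where $\mathbf e_j$ is the $j$th unit vector. For locally bounded Borel $h,g$, this identity holds in the sense of distributions.

A *series on* an open set $\mathcal N\subseteq\mathcal X$ is a formal Laurent series in $\Delta$, with finitely many negative powers, whose coefficients are analytic maps $\mathcal N\to\mathbb R^{n_u}$. For formal series, $O(\Delta^s)$ means that all coefficients of order below $s$ vanish identically.

**Lemma 1 (Recovery Order).** *For $s\ge1$, the following are equivalent on $\mathcal N\times\mathcal U$:*

*(a) some series $a$ satisfies $\partial_u(\mathcal Ta-u)=O(\Delta^s)$;*

*(b) some series $h,g$ satisfy $\exp(\Delta X)h-g-u=O(\Delta^s)$;*

*(c) some series $g$ satisfies $Y_jg=\mathbf e_j+O(\Delta^s)$ for all $j$.*

*If they hold for an odd $s$, they hold for $s+1$.*

*Proof.* Write $h=a/\Delta+b/2$ and $g=a/\Delta-b/2$. Since $Xu=0$,
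$$\exp(\Delta X)h-g-u=\tfrac12\big(\exp(\Delta X)+1\big)(\mathcal Ta+b-u).$$
The first factor is invertible as a power series, and $b$ is an arbitrary series in $x$ alone. This proves that (a) and (b) are equivalent.

Condition (b) says that $\exp(-\Delta X)(g+u)$ is independent of $u$ up to $O(\Delta^s)$. Since $\exp(\Delta X)\partial_{u_j}\exp(-\Delta X)=D_j$, this is (c).

Finally, $\mathcal T$ is even in $\Delta$. Replacing $a$ by its even part preserves (a) and makes the error even. ∎

When these conditions hold, we call the plant *recoverable to order $s$ on $\mathcal N$*. Order $0$ always holds, with $h=g=0$. The **recovery index** is
$$r=\sup\{k\ge0:\ \text{the plant is recoverable to order }2k\text{ on some nonempty open set}\}.$$
It is unchanged by analytic changes of state coordinates.

### C. Lower Bound: What No Encoder Can Achieve

We use the linear case of the Riquier–Janet theorem.

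**Lemma 2 (Riquier–Janet [14], [15, Ch. VIII]).** *Let $Qw=\phi$ be a finite system of linear partial differential equations, with coefficients and right-hand side analytic on a connected open set $\Omega$. Suppose that $P\phi=0$ for every row $P$ of differential operators, with coefficients analytic on $\Omega$, such that $PQ=0$. Then the system has an analytic solution near every point outside the zero set of some nonzero analytic function.*

In the classical terminology, the hypothesis ensures that Janet's completion over the fraction field of the analytic functions yields a consistent passive orthonomic system. Riquier's theorem solves that system wherever the denominators are nonzero.

Write $y=(x,u)$ and treat $g$ as a row vector. Set
$$L=(\partial_{u_1},\dots,\partial_{u_{n_u}},Y_1,\dots,Y_{n_u})^\top=\sum_{i\ge0}\Delta^iL^{(i)},\qquad \omega=\begin{bmatrix}0\\ I\end{bmatrix}.$$
For $g=\Delta^{-N}\sum_j\Delta^jw_j(y)$, condition (c) becomes the finite system
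$$\sum_{j=0}^{i}L^{(i-j)}w_j=\delta_{iN}\,\omega,\qquad 0\le i<N+s, \tag{4}$$
whose coefficients are analytic on $\mathcal X\times\mathcal U$. A local solution is independent of $u$, and by analyticity it solves (4) for all $u\in\mathcal U$.

**Proposition 2 (Lower Bound).** *If $r<\infty$, there is $c_0>0$ such that $\mathcal F(\Delta)\ge c_0\Delta^{4r}$ for all small $\Delta$.*

*Proof.* We find a differential operator that nearly eliminates $g$, correct it so that it eliminates $g$ exactly, and apply it to (3). Exactness is needed because the size of $g$ is not controlled.

*Step 1 (a bound on the pole order).* Let $y_0$ be the center of the ball in Assumption 2, and let $\mathcal O$ be the ring of analytic germs in $(y,\Delta)$ at $(y_0,0)$. Let $\mathcal R$ be the ring of differential operators in $y$ with coefficients in $\mathcal O$. Its associated graded ring is a polynomial ring over the Noetherian ring $\mathcal O$, so $\mathcal R$ is left Noetherian.

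Let $\mathcal J$ be the left ideal generated by the entries of $L$. Since $\Delta$ is central, the sets
$$\mathcal J_k=\{R\in\mathcal R:\Delta^kR\in\mathcal J\}$$
form an increasing chain of left ideals. Fix $N$ such that $\mathcal J_k=\mathcal J_N$ for all $k\ge N$.

*Step 2 (approximate elimination).* Put $s=2r+1$. By Lemma 1 and the definition of $r$, system (4) has no analytic solution on any open set. Lemma 2, applied to each column of $\omega$, gives rows $P_0,\dots,P_{N+s-1}$ with
$$\sum_{i\ge j}P_iL^{(i-j)}=0\quad(0\le j<N+s),\qquad P_N\omega\not\equiv0.$$
Let $\bar P=\sum_i\Delta^{N+s-1-i}P_i$. Then $\bar PL=\Delta^{N+s}R$ for some $R\in\mathcal R$. The coefficient of $\Delta^{s-1}$ in $\bar P\omega$ is $P_N\omega$, whose germ at $y_0$ is nonzero by analyticity.

*Step 3 (exact elimination).* We have $R\in\mathcal J_{N+s}=\mathcal J_N$, so $\Delta^NR=P'L$ for a row $P'$ over $\mathcal R$. Put $P=\bar P-\Delta^sP'$. Then $PL=0$, and $P\omega$ agrees with $\bar P\omega$ modulo $\Delta^s$. Therefore
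$$P\omega=\Delta^k\chi,\qquad k\le2r,\qquad \chi(\cdot,0)\not\equiv0,$$
with $\chi$ analytic.

*Step 4 (testing).* Take any $h,g$. By (3), $Lg=\omega+[0;DE]$, where $DE$ has rows $D_jE$. Applying $P$ gives the distributional identity
$$\Delta^k\chi=-P\,[0;DE].$$
Choose a test function $\zeta$, supported near $y_0$ inside the ball, with $\int\zeta\,\chi(\cdot,0)\ne0$. Pair the identity with $\zeta$ and move all derivatives onto $\zeta$ and the coefficients. These are smooth uniformly in small $\Delta$, so
$$\Delta^k\le C\|E\|_{L_2(\text{ball})}\le C'\big(\mathbb E_\nu\|E\|^2\big)^{1/2}.$$
The constants do not depend on $h$, $g$, or $\Delta$. Since $k\le2r$, the claim follows. ∎

### D. Upper Bound: What an Encoder Can Attain

**Proposition 3 (Upper Bound).**

*(i) If the plant is recoverable to order $s$ on $\mathcal N$ and $\mathcal C\subset\mathcal N\times\mathcal U$, then $\mathcal F(\Delta)=O(\Delta^{2s})$.*

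*(ii) Recoverability to order $s$ on one nonempty open set implies it near almost every state.*

*(iii) If $r=\infty$, almost every state has a neighborhood $\mathcal N$ with the following property. There are $h,g$, each a power of $\Delta^{-1}$ times an analytic function of $(x,\Delta)$, such that on each compact subset of $\mathcal N\times\mathcal U$ we have $E=0$ for all small $\Delta$.*

*Proof.* For (i), truncate the series in Lemma 1(b), set them to zero outside a compact neighborhood of the sampled states, and apply Taylor's theorem.

For (ii), system (4) has a local solution for some $N$. Every compatibility condition in Lemma 2 thus holds on an open set, and hence everywhere by analyticity. Lemma 2 gives solutions near almost every point.

We prove (iii) in three steps, working with germs at an arbitrary point $(y_0,0)$.

*Step 1 (no obstruction).* Let $PL=0$ with $P$ a row over $\mathcal R$. By (ii), for every $s$ there is a series with $Lg=\omega+O(\Delta^s)$ on an open set arbitrarily close to $y_0$. Applying $P$ gives $P\omega=O(\Delta^s)$ there. By analyticity, $P\omega=0$. After clearing denominators, the same holds for rows with coefficients in the fraction field $\mathbb K$ of $\mathcal O$.

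*Step 2 (a commuting basis).* Let $\mathcal V$ be the $\mathbb K$-space of vector fields in $y$ that can be written as $PL$ with such a row. It is closed under Lie brackets. By Step 1, $\theta(PL)=P\omega$ defines a $\mathbb K$-linear map on $\mathcal V$, and
$$\theta([Z,Z'])=Z\theta(Z')-Z'\theta(Z).$$
Take a basis of $\mathcal V$ and a maximal minor of its coefficient matrix with the least order in $\Delta$. After reordering coordinates, Cramer's rule gives a basis
$$Z_i=\partial_{y_i}+\sum_{l>k}c_{il}\partial_{y_l},\qquad 1\le i\le k,$$
in which every $c_{il}$ has nonnegative order in $\Delta$. The brackets $[Z_i,Z_j]$ lie in $\mathcal V$ and their first $k$ components vanish. They are therefore zero, and $Z_i\theta(Z_j)=Z_j\theta(Z_i)$.

*Step 3 (integration).* Choose $N$ so that every $\Delta^N\theta(Z_i)$ has nonnegative order. These functions and the $c_{il}$ have denominators not divisible by $\Delta$, so they are analytic near $(y_1,0)$ for almost every nearby $y_1=(x_1,u_1)$. The Frobenius theorem, with parameter $\Delta$, gives an analytic $w$ with $Z_iw=\Delta^N\theta(Z_i)$. Thus $g=\Delta^{-N}w$ solves $Lg=\omega$ exactly.

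Set $h(x)=g(f_{-\Delta}(x,u_1))+u_1$. Then $E=0$ at $u=u_1$, and $D_jE=0$ by (3), so $E$ vanishes locally. The function $\Delta^NE$ is analytic near $\mathcal N\times\mathcal U\times\{0\}$ for a small ball $\mathcal N$ around $x_1$. It therefore vanishes near that whole set. ∎

### E. Sampling-Period Scaling Law

**Theorem 1 (Scaling Law).** *Let the plant have recovery index $r$. Almost every state has a neighborhood $\mathcal N$ such that, for all data satisfying Assumption 2 with $\mathcal C\subset\mathcal N\times\mathcal U$,*
$$\mathcal F(\Delta)\asymp\Delta^{4r}\quad\text{if }r<\infty,\qquad\qquad \mathcal F(\Delta)=0\ \text{ for all small }\Delta\quad\text{if }r=\infty.$$
*The lower bound holds without the restriction on $\mathcal C$. So does the upper bound when $r<\infty$ and the plant is recoverable to order $2r$ on all of $\mathcal X$. For every $n\ge n_x+2n_u$, we have $\mathcal L^\star_{\rm ctrl}(n)=\mathcal F(\Delta)$.*

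*Proof.* Combine Propositions 1, 2, and 3. ∎

*Remark 1 (Locality is necessary).* Let $\dot x=uJx$ on the punctured plane, with $J$ the rotation by $\pi/2$. The polar angle shows that $r=\infty$. Now let $x$ have a rotation-invariant law, and let $u$ be independent of $x$ with mean zero. Then $u$ is also independent of $x^+$, so $\mathcal F(\Delta)=\mathbb Eu^2$ for every $\Delta$.

*Remark 2 (Latent linearity).* If $B$ is injective, then $\hat u-u=B^\dagger(\Phi(x^+)-A\Phi(x)-Bu)$. The mean squared one-step latent error is therefore at least $\sigma_{\min}(B)^2\mathcal F(\Delta)$. This holds in every dimension, even for embeddings that do not contain the state.

## IV. Mechanical and Robotic Systems

We now compute the index, taking $\mathcal U=\mathbb R^{n_u}$. In these examples the pair $(x,x^+)$ determines a bounded input once $\Delta$ is small. A positive floor is thus caused entirely by the additive form of (1).

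### A. Kinematic Systems

**Proposition 4 (Constant Floor).** *Let $X=X_0+\sum_ju_jX_j$. Suppose that $X_1,\dots,X_{n_u}$ and their iterated brackets span every tangent space, and that one input field is a linear combination of brackets of length at least two of the input fields. Then $r=0$ and $\mathcal F(\Delta)\asymp1$, for any drift $X_0$.*

*Proof.* Suppose Lemma 1(a) holds with $s=2$ on a ball. If $a$ has a pole, its leading coefficient is annihilated by every input field. That coefficient is constant and can be dropped. After removing all poles, the coefficient of order zero satisfies $X_ja_0=\mathbf e_j$. Every bracket of input fields then annihilates $a_0$, contradicting the second hypothesis. ∎

For the unicycle, $X_1=\cos\vartheta\,\partial_{x_1}+\sin\vartheta\,\partial_{x_2}$ and $X_2=\partial_\vartheta$ satisfy $[X_2,[X_2,X_1]]=-X_1$. For attitude kinematics with body-rate inputs, $[X_1,X_2]=X_3$. Proposition 4 applies to both.

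### B. Frictionless Mechanisms

Let $q$ range over a connected open subset of $\mathbb R^d$, and let $p\in\mathbb R^d$ be the generalized momentum. With analytic inverse inertia $W(q)\succ0$ and potential $V(q)$, the dynamics are
$$\dot q=Wp,\qquad \dot p=G+u,\qquad G=-\nabla_q\big(\tfrac12p^\top Wp+V\big).$$

**Theorem 2 (Mechanical Trichotomy).** *For all data satisfying Assumption 2:*

*(i) if $W$ is not constant, then $r=1$ and $\mathcal F(\Delta)\asymp\Delta^4$;*

*(ii) if $W$ is constant and $\nabla^3V\not\equiv0$, then $r=2$ and $\mathcal F(\Delta)\asymp\Delta^8$;*

*(iii) otherwise $r=\infty$ and $\mathcal F(\Delta)=0$ for small $\Delta$.*

*Proof. Step 1 (time reversal removes poles).* Suppose $a=\sum_{j<k}\Delta^{2j}a_j$ satisfies Lemma 1(a) with $s=2k\ge2$ on a product of balls. Comparing coefficients gives
$$\partial_pa_j=\delta_{j0}I+\partial_u\Big(\tfrac1{12}X^3a_{j-1}-\tfrac1{120}X^5a_{j-2}+\cdots\Big),\qquad j<k. \tag{5}$$
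By induction each $a_j$ is a polynomial in $p$, so (5) extends to all $p$.

The reflection $\iota(q,p)=(q,-p)$ satisfies $X(\phi\circ\iota)=-(X\phi)\circ\iota$. Since $\mathcal T$ is odd in $X$, the series $-a\circ\iota$ is also a solution. By averaging, we may take $a$ odd in $p$. An odd function independent of $p$ vanishes, so (5) forces $a_j=0$ for $j<0$, and $a_0=p$. Conversely, $a=p$ gives order $2$ globally.

*Step 2 (the inertia obstruction).* If $k\ge2$, equation (5) with $j=1$ requires $X^3p=X^2G$ to be affine in $u$. The quadratic part of its $i$th component is $-u^\top(\partial_{q_i}W)u$. Hence $W$ is constant on a ball, and so everywhere. This gives $r=1$ in case (i).

*Step 3 (the potential obstruction).* Let $W$ be constant, so that $G=-\nabla V(q)$. The odd solution of (5) for $j=1$ is $a_1=XG/12=G'Wp/12$. It gives order $4$ globally. If $k\ge3$, the next equation reads
$$\partial_pa_2=-\tfrac1{720}\,\partial_uX^4G.$$
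The part of $X^4G$ quadratic in $u$ is $3G''[Wu,Wu]$, so $G''=0$. This gives $r=2$ in case (ii). Theorem 1 now yields both rates.

In case (iii), $f_\Delta$ is affine in $(x,u)$ with an injective input matrix for small $\Delta$. The floor is zero, and Proposition 2 gives $r=\infty$. ∎

*What Theorem 2 says about linearity.* If any sequence of encoders achieves a loss $o(\Delta^8)$ along a single sequence $\Delta\to0$, the mechanism has affine dynamics. Unlike the characterizations in [8]–[10], this conclusion needs no exact identity. Full actuation matters: the horizontal momentum of a frictionless cart–pole satisfies $\dot p=u$, so $h=g=p/\Delta$ gives zero loss.

### C. Damped Oscillators

Damping breaks the symmetry used above, and poles of higher order become useful. To analyze them we need the dependence of $Y=Y_1$ on a scalar input.

**Lemma 3 (Input Sensitivity).** *Consider $\ell(d/dt)q=G(q)+u$, where $\ell$ is a monic polynomial of degree $d$ and the state is $(q,\dots,q^{(d-1)})$. Let $\mu(t)=(\partial_xf_t)^{-1}\mathbf e_d$. Let $\xi$ and $\eta$ solve $\ell(d/dt)\phi-G'(q(t))\phi=1$ with zero Cauchy data at $t=0$ and at $t=\Delta$, respectively. Then*
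$$Y=\int_0^\Delta\mu\,dt,\qquad \partial_uY=\int_0^\Delta G''(q(t))\,\xi\eta\,\mu\,dt.$$

*Proof.* The first identity is variation of constants. The vector $\mu$ solves the adjoint equation $\ell(-d/dt)\mu=G'\mu$, with Cauchy data at $0$ independent of $(x,u)$. Since $\partial_uq=\xi$, the derivative $m=\partial_u\mu$ has zero Cauchy data at $0$ and satisfies $\ell(-d/dt)m-G'm=G''\xi\mu$. Multiply by $\eta$ and integrate by parts. ∎

**Theorem 3 (Damped Oscillators).** *Let $\dot q=v$, $\dot v=G(q)-cv+u$, where $G$ is analytic on an interval and not affine. Then $r=3$ if $G$ is a quadratic polynomial and $c\ne0$, and $r=2$ otherwise. In both cases $\mathcal F(\Delta)\asymp\Delta^{4r}$ for all data satisfying Assumption 2.*

*Suppose further that $G'''\not\equiv0$ and that $\nu$ is uniform on a fixed box, symmetric in $u$. With $\bar v=\mathbb Ev$ and $\sigma^2=\operatorname{Var}(v)$,*
$$\lim_{\Delta\to0}\frac{\mathcal F(\Delta)}{\Delta^8}=\frac{\operatorname{Var}(u^2)}{57600}\ \mathbb E_q\!\left[\frac{9\sigma^2(G''G''')^2}{9\sigma^2(G''')^2+(4cG''-3\bar vG''')^2}\right]. \tag{6}$$

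*Proof. Step 1 (expansion of $Y$).* Write $Y=Y^q\partial_q+Y^v\partial_v$, where $Y^v=\Delta+O(\Delta^2)$ and $Y^q=O(\Delta^2)$. By Lemma 3,
$$\partial_uY=\alpha Y+\beta\,\partial_q,\qquad \alpha=\frac1{Y^v}\int_0^\Delta G''\xi\eta\,\mu^v\,dt,\qquad \beta=\int_0^\Delta G''\xi\eta\,\lambda\,dt. \tag{7}$$
Here $\lambda=\mu^q-(Y^q/Y^v)\mu^v$ has mean zero and solves $\ddot\lambda=c\dot\lambda+G'\lambda$.

Put $t=\Delta(\tau+\frac12)$, $\delta=c\Delta$, and $K(\tau)=\Delta^2G'(q(t))$. As functions of $\tau\in[-\frac12,\frac12]$, the quantities $\xi\eta/\Delta^4$, $\mu^q/\Delta$, $\mu^v$, and $\lambda/\Delta$ depend only on $(\delta,K)$, and they do so analytically. At $(\delta,K)=(0,0)$,
$$\xi\eta/\Delta^4=\tfrac14\big(\tfrac14-\tau^2\big)^2,\qquad \mu^v=1,\qquad \lambda/\Delta=-\tau.$$
The first function has integral $1/120$. Its normalized second and fourth moments are $1/28$ and $1/336$.

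The quantity $I=120\Delta^{-6}\int_0^\Delta\xi\eta\lambda\,dt$ vanishes at $(0,0)$. Integrating the linearized equations twice gives the following first variations there. Multiples of $\tau$ in the third column do not affect $I$ and are omitted.

| Direction | Relative variation of $\xi\eta$ | Variation of $\lambda/\Delta$ | Variation of $I$ |
|---|---|---|---|
| $\delta=1$ | $-2\tau/3$ | $1/24-\tau^2/2$ | $1/21$ |
| $K=1$ | even in $\tau$ | odd in $\tau$ | $0$ |
| $K=\tau$ | $\tau^3/10-\tau/120$ | $1/960-\tau^4/12$ | $1/1260$ |

Since $G''(q(t))=G''+\Delta(\tau+\frac12)vG'''+O(\Delta^2)$, we obtain $\alpha=\Delta^4\alpha_0+O(\Delta^5)$ and $\beta=\Delta^7\beta_0+O(\Delta^8)$, where
$$\alpha_0=\frac{G''}{120},\qquad \beta_0=\frac1{120}\Big(\frac{cG''}{21}-\frac{vG'''}{28}\Big). \tag{8}$$

*Step 2 (construction).* Fix a polynomial $\gamma(q)$. Solve $(Y|_{u=0})g=1$ as a series on $\mathcal X$, with $g_q=\Delta^{-3}\gamma(q)$ on $v=0$. Each coefficient is found by one integration in $v$, and $g_q=\Delta^{-3}\gamma+O(\Delta^{-2})$ everywhere.

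By (7), $w=Yg-1$ satisfies $\partial_uw=\alpha w+\alpha+\beta g_q$, and it vanishes at $u=0$. Thus
$$w=\Delta^4u(\alpha_0+\beta_0\gamma)+O(\Delta^5).$$
Choose the series $h$ so that $E=0$ at $u=0$. Identity (3) reads $(\partial_u-Y)E=w$, and so
$$E=\tfrac12\Delta^4u^2(\alpha_0+\beta_0\gamma)+O(\Delta^5). \tag{9}$$
This gives order $4$ globally. If $G$ is quadratic and $c\ne0$, the choice $\gamma=-21/c$ gives order $5$, and hence order $6$ by Lemma 1.

For the data in (6), absorb the mean over $u$ of the leading term of (9) into $g$. This yields
$$\limsup_{\Delta\to0}\Delta^{-8}\mathcal F(\Delta)\le\tfrac14\operatorname{Var}(u^2)\,\inf_{\gamma}\mathbb E\big(\alpha_0+\beta_0\gamma(q)\big)^2. \tag{10}$$
Polynomials are dense in the relevant weighted $L_2$ space, so we may minimize separately for each $q$. By (8), the right-hand side of (10) then equals that of (6).

*Step 3 (matching lower bound).* Let $G'''\not\equiv0$. Take nearly optimal pairs $(h,g)$ along a sequence realizing $\liminf\Delta^{-8}\mathcal F$. Along a subsequence, $\Delta^{-4}E$ converges weakly in $L_2(\nu)$ to some $E_0$. All further limits are distributional, on the part of the open box where $G'''\ne0$.

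Put $\gamma_\Delta=\Delta^3g_q$ and $Z=Y/Y^v=\partial_v+\kappa\,\partial_q$, where $\kappa=O(\Delta)$. By (3), $Yg=1+(\partial_u-Y)E\to1$, so $\Delta^3Zg\to0$. Differentiating this limit in $q$, and differentiating (3) in $u$ with the help of (7), gives
$$(Z+\kappa_q)\gamma_\Delta\to0,\qquad \Delta^{-7}\beta\,\gamma_\Delta\to\partial_u^2E_0-\alpha_0. \tag{11}$$
Apply $Z+\kappa_q$ to the second limit and use the first. It follows that $Z(\Delta^{-7}\beta)\cdot\gamma_\Delta$ converges. The smooth factor tends to $\partial_v\beta_0\ne0$, so $\gamma_\Delta$ converges to a distribution $\gamma$.

This limit is independent of $u$, and by (11) it is independent of $v$. Moreover
$$\partial_u^2E_0=\alpha_0+\beta_0\gamma(q).$$
Testing in $u$ and $v$ shows that $\gamma$ is locally square integrable. For almost every state, $E_0$ is therefore a quadratic polynomial in $u$ with leading coefficient $(\alpha_0+\beta_0\gamma)/2$. By symmetry of $u$,
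$$\mathbb EE_0^2\ge\tfrac14\operatorname{Var}(u^2)\,\mathbb E(\alpha_0+\beta_0\gamma)^2.$$
Weak lower semicontinuity of the norm, together with (10), proves (6). The limit is positive on every such box, so Proposition 3(i) excludes $r\ge3$.

*Step 4 (quadratic force).* Let $G''$ be a nonzero constant. If $c=0$, Theorem 2 gives $r=2$. Suppose $c\ne0$. We have
$$K=\Delta^2G'(q)+\Delta^3G''v\,(\tau+\tfrac12)+O(\Delta^4).$$
The ratio $\Delta^{-2}\beta/\alpha$ is an analytic function of $(\delta,K)$ that vanishes at the origin and has the same first variations as $I$. Hence
$$\frac\beta\alpha=\frac{c\Delta^3}{21}+b_1\Delta^4+\Delta^5\Big(b_2(q)+\frac{G''v}{1260}\Big)+O(\Delta^6),$$
with $b_1$ constant.

If $r\ge4$, some series satisfies $Yg=1+O(\Delta^8)$ on an open set. By (7), $g_q=-\alpha/\beta+O(\Delta)$, that is,
$$g_q=-\frac{21}{c\Delta^3}+\frac{b_3}{\Delta^2}+\frac1\Delta\Big(b_4(q)+\frac{7G''v}{20c^2}\Big)+O(1),$$
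with $b_3$ constant. Also $g_v=(1-Y^qg_q)/Y^v+O(\Delta^7)$. The ratios $Y^v/\Delta$ and $Y^q/\Delta^2$ depend on the state only through $K=O(\Delta^2)$, so $\partial_qg_v=O(1)$. But $\partial_vg_q$ has the nonzero pole $7G''/(20c^2\Delta)$. This contradiction gives $r=3$.

The constructions of Step 2 are global, so Theorem 1 gives the stated rates. ∎

For the pendulum, $G$ is a multiple of $\sin q$, and (6) is explicit. With centered velocities, nonzero damping strictly lowers the constant. The improvement comes from a feature of size $\Delta^{-3}$ that depends, to leading order, on the angle alone. For a quadratic force the same feature cancels the leading error, which raises the exponent from $8$ to $12$.

### D. Arbitrarily Large Finite Indices

**Proposition 5 (No Universal Gap).** *The plant $q^{(d)}=e^q+u$ satisfies $d/2<r<\infty$.*

*Proof.* Let $p=q^{(d-1)}$. For $1\le j\le d/2$, the function $X^{2j}p=X^{2j-1}e^q$ is independent of $u$. Let $a$ be the Euler–Maclaurin series $\frac{\Delta X}2\coth\big(\frac{\Delta X}2\big)p$, truncated after these terms. Then
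$$\mathcal Ta=e^q+u+O\big(\Delta^{2\lfloor d/2\rfloor+2}\big),$$
so $r>d/2$.

Next take $\Delta=1$ and the state $(\log\varepsilon,0,\dots,0)$. As $\varepsilon\to0$, we have $q(t)=\log\varepsilon+ut^d/d!+O(\varepsilon)$. Lemma 3 gives, at $u=0$,
$$\partial_u^jY=\varepsilon\int_0^1\Big(\frac{t^d}{d!}\Big)^j\frac{(t-1)^d}{d!}\,\mu_0(t)\,dt+O(\varepsilon^2),\qquad 1\le j\le d,$$
where the entries of $\mu_0$ are nonzero multiples of $1,t,\dots,t^{d-1}$.

The matrix with entries $\int_0^1t^{i-1}t^{dj}(1-t)^d\,dt$ is nonsingular. Indeed, Andréief's identity writes its determinant as a positively weighted integral of the product of two Vandermonde determinants of equal sign. Thus $\det(\partial_uY,\dots,\partial_u^dY)$ is a nonzero analytic function on the connected domain of the flow.

If $r=\infty$, Proposition 3(iii) gives $Yg=1$ on an open set of $(x,u,\Delta)$. There $\nabla g$ is nonzero and is annihilated by every $\partial_u^jY$. The determinant would then vanish on an open set, a contradiction. ∎

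## V. Conclusion

With two spare features per input, the best inverse-control loss is independent of the predictor. For analytic plants it scales locally as $\Delta^{4r}$ or vanishes, and no increase in latent dimension or encoder complexity changes the exponent. In the systems studied here, the index detects noncommuting inputs, then variable inertia, then nonlinear forces.

The results concern noiseless population losses. The optimal features grow as $\Delta$ decreases, so measurement noise will limit the range in which the rates can be observed. Contact dynamics, the classification of damped or underactuated multi-link mechanisms, and the question of whether every integer is an index remain open.
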